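# Mean Field Games with Threshold-Triggered Common Shocks: Airy Fluctuations in a Two-State Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite state mean field games with common shocks, a relocation map that depends on the population's distribution is necessarily discontinuous. We study its effect in a two-state model whose only interaction is a threshold rule: a shock resets all corrupt agents if their share exceeds $\theta$. We assume smooth, strictly convex Hamiltonians and a binding threshold. On long horizons the game then has no mean field equilibrium. Nevertheless, the symmetric Markov equilibria of the $N$-player games converge. In the limit the population slides along the threshold, where shocks take effect according to coin flips that are not part of the model. The equilibrium intensities converge at rate $N^{-1/3}$, which is sharp on long horizons. During sliding, the number of corrupt players fluctuates on the scale $N^{1/3}$, and the fluctuations converge to a two-sided Ferrari–Spohn diffusion.

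## 1 Introduction

Mean field games, introduced in [15, 19], describe a large population by a flow of distributions. Neumann and Seifried [20] add common shocks at random times to the finite state model. At a shock, every agent is moved from her state $i$ to $J^i(t,M_{t-})$, where $M$ is the aggregate distribution. Their model lets the relocation map $J$ depend on $M$, but their existence theorem [20, Theorem 3.11] assumes that it does not.

No continuity assumption can close this gap. Since $J$ takes finitely many values, any dependence on the distribution is discontinuous. The typical example is a threshold rule: an inspection leads to a full audit only if the share of corrupt agents exceeds $\theta$.

In this paper we ask what a large population does under such a rule. We answer this question for a model with two states, time-homogeneous coefficients and an unbounded number of shocks, in which the rule is the only interaction. All results are under Assumption 2.1. It requires regular Hamiltonians and a *binding* threshold: the long-run share of corrupt agents would exceed $\theta$ if agents expected no audits, and would be below $\theta$ if they expected every shock to be an audit. We make no claim for more than two states.

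Our contributions are the following. First, the game has no mean field equilibrium on long horizons, and for suitable data on any horizon. It has exactly one equilibrium if ties at the threshold may be broken by a coin with endogenous bias (Theorem 3.3).

Second, the $N$-player equilibria converge to this equilibrium on every horizon, although the $N$-player rule is deterministic. The equilibrium intensities converge at rate $N^{-1/3}$, and this rate is exact if the horizon allows sliding (Theorem 4.1).

Third, we identify the origin of the coin. During sliding, the number of corrupt players is $\theta N+N^{1/3}\xi$, where $\xi$ is asymptotically a stationary diffusion on the time scale $N^{-1/3}$ with a squared Airy density. The sign of $\xi$ at a shock decides whether everyone is audited (Theorem 4.2). Thus vanishing idiosyncratic noise becomes common noise of order one.

### 1.1 Related Literature

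Finite state games with common jumps are studied in [4, 5, 20]. Without common noise, convergence of $N$-player equilibria was proved for short horizons in [14]. If the master equation has a smooth solution, values converge at rate $1/N$ and the population counts have Gaussian fluctuations of size $\sqrt N$ [1, 7].

The closest work is the two-state analysis of Cecchin, Dai Pra, Fischer and Pelino [6]; see also [3]. We borrow from it the reduction to the difference of the two values. There the limit has a singularity that the population avoids, and the estimates hold away from it. Here the population is attracted to the singularity and stays on it. Limits of Nash equilibria can also contain additional randomness when the mean field game has several equilibria [9, 18]. In our model this happens when it has none.

It is known that discontinuous costs can destroy existence [10], and that discontinuities can spoil finite population approximations [2, 21]. Our tie-breaking equilibria combine the endogenous sharing rules of Simon and Zame [22] with Filippov's sliding motions [13]. Diffusions with logarithmic Airy drift were found by Ferrari and Spohn [12] and arise as limits of area-tilted random walks [16]. We are not aware of an earlier occurrence as fluctuations of Nash equilibria. Our proofs use the monotonicity argument of [19], doubling of variables [8] and the Cole–Hopf transformation.

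Section 2 sets up the model and Section 3 solves the mean field problem. Section 4 treats the $N$-player game, and Section 5 gives an example. Appendix A contains the estimates for the Nash system and Appendix B the analysis near the threshold.

## 2 Mean Field Model

Each agent is honest (state $0$) or corrupt (state $1$) and controls the rate at which she switches. We identify a distribution with the share of corrupt agents. Shocks arrive at rate $\lambda$. If the share exceeds $\theta$, the shock is an *audit* and moves all agents to state $0$. Otherwise it moves nobody. This is the game of [20, Section 4] with
$$J^0(m)=0,\qquad J^1(m)=\mathbb I_{\{m\le\theta\}}.$$

### 2.1 Mathematical Setup

Fix $T,\lambda>0$, $\theta\in(0,1)$, $g\ge0$, an initial share $m_0\in[0,1]$ and a compact action space $\mathbb A$. The intensities $Q^{01},Q^{10}:\mathbb A\to(0,\infty)$ and the running rewards $\psi^0,\psi^1:\mathbb A\to\mathbb R$ are continuous. An agent with state process $X$ and strategy $\alpha$ receives
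$$\mathbb E^\alpha\Big[\int_0^T\psi^{X_t}(\alpha_t)\,dt+gX_T\Big].\tag{1}$$
The Hamiltonians and their difference are
$$H^0(y)=\max_a\{\psi^0(a)+Q^{01}(a)y\},\quad H^1(y)=\max_a\{\psi^1(a)-Q^{10}(a)y\},\quad G=H^1-H^0 .$$
The function $G$ is strictly decreasing and has one zero. Let $y_{\max}$ be the larger of this zero and $g$.

**Assumption 2.1.**

1. $H^0$ and $H^1$ are differentiable, and $q_0=(H^0)'$ and $q_1=-(H^1)'$ are Lipschitz.
2. On a neighborhood of $[0,y_{\max}]$, the functions $q_0,q_1$ are $C^1$ with $q_0'>0>q_1'$.
3. With $b(x,y)=(1-x)q_0(y)-xq_1(y)$, there is $y_*>0$ such that
$$b(\theta,y_*)=0\qquad\text{and}\qquad p:=\frac{G(y_*)}{\lambda y_*}\in(0,1).$$

This assumption is in force throughout. The letters $c,C$ denote positive constants that may change from line to line.

Every maximizer in $H^i(y)$ has intensity $q_i(y)$. Hence $A:=q_0+q_1=-G'=-\partial_xb$ takes values in $[c,C]$. By convexity of $H^i$ and part 2, $b$ is nondecreasing in $y$ and
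$$b(x,y')-b(x,y)\ge c\,(y'-y)\tag{2}$$
whenever $y\le y'$ lie in a fixed bounded set and one of them lies in $[0,y_{\max}]$. Part 3 gives $G(0)>0$ and $y_*<y_{\max}$.

Let $Z$ be the Poisson process of shocks. The history $U_t$ lists the shock times up to $t$ and records which shocks were audits. An *audit rule* is a Borel function $\Pi$ with values in $[0,1]$: a shock at time $t$ is an audit with probability $\Pi_t=\Pi(t,U_{t-})$, decided by an independent coin. Strategies are predictable functionals of $(X,U)$. Under $\mathbb P^\alpha$, the state switches with intensities $Q^{01}(\alpha_t)$ and $Q^{10}(\alpha_t)$ and is set to $0$ at audits. The law of $U$ does not depend on $\alpha$.

Let $\mathcal I(x)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $x<\theta$, $x=\theta$ or $x>\theta$.

**Definition 2.2.** A *tie-breaking equilibrium* consists of an audit rule $\Pi$, a strategy $\alpha$ that maximizes (1), and a càdlàg process $M$ such that
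$$M_t=\mathbb P^\alpha(X_t=1\mid U_t)\ \text{ for all }t,\qquad \Pi_t\in\mathcal I(M_{t-})\quad dt\otimes d\mathbb P\text{-a.e.}$$
It is a *mean field equilibrium* if $\Pi_t=\mathbb I_{\{M_{t-}>\theta\}}$ a.e.

In the latter case $U$ is a function of $Z$, and we recover the notion of [20, Definition 2.1].

## 3 Forward-Backward System and Equilibria

We first solve the deterministic system that governs the game between audits. We then show that it describes all equilibria.

### 3.1 Forward-Backward System

For $t\le T$ and $x\in[0,1]$, a *characteristic* from $(t,x)$ is a solution on $[t,T]$ of
$$\dot x=b(x,y),\qquad -\dot y=G(y)-\lambda\pi y,\qquad \pi(s)\in\mathcal I(x(s)),\qquad x(t)=x,\quad y(T)=g,\tag{3}$$
with $x(\cdot),y(\cdot)$ absolutely continuous and $\pi$ measurable. Here $y$ is the value of being corrupt minus that of being honest. Since $G(0)>0$, we have $0<y\le y_{\max}$ on $[t,T)$.

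**Lemma 3.1.** *There is exactly one characteristic from each $(t,x)$. The function $D(t,x):=y(t)$ is continuous, characteristics satisfy $y(s)=D(s,x(s))$, and*
$$0\le D(t,x)-D(t,x')\le C\sqrt{x'-x}\qquad\text{for }x\le x'.\tag{4}$$

*Proof.* If $\mathcal I(x)$ is replaced by $\min\{1,n(x-\theta)^+\}$, Schauder's theorem applied to $x(\cdot)\mapsto y(\cdot)\mapsto x(\cdot)$ gives a solution. These solutions are uniformly Lipschitz. Along a subsequence, $(x,y)$ converges uniformly and $\pi$ converges weakly-$*$, and the limit solves (3).

Take two characteristics and put $\bar x=\tilde x-x$ and $\bar y=\tilde y-y$. Then
$$\dot{\bar x}=-A(\tilde y)\bar x+B\bar y,\qquad \dot{\bar y}=\tilde A\bar y+\lambda(\tilde\pi-\pi)y,\tag{5}$$
where $\tilde A$ is bounded and $B\ge c$ by (2). Let $\Lambda=\exp\int_t^\cdot(A(\tilde y)-\tilde A)$. Since $(\tilde\pi-\pi)\bar x\ge0$,
$$\tfrac{d}{ds}(\Lambda\bar x\bar y)=\Lambda\big(B\bar y^2+\lambda y(\tilde\pi-\pi)\bar x\big)\ge c\bar y^2.\tag{6}$$
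As $\bar y(T)=0$, we get $\bar x\bar y\le0$ throughout. If $\bar x(t)=0$, we get $\bar y\equiv0$, and then $\bar x\equiv0$ and $\tilde\pi=\pi$ a.e. This proves uniqueness, the identity $y(s)=D(s,x(s))$ and monotonicity. Continuity follows from uniqueness and the compactness argument above.

Finally, let $\bar x(t)>0>\bar y(t)$. Since $\bar y$ is Lipschitz and vanishes at $T$, we have $\bar y\le\bar y(t)/2$ on an interval $[t,t+c|\bar y(t)|]\subset[t,T]$. There $\bar x\ge0$, so $\dot{\bar x}\le-c|\bar y(t)|$. Hence $\bar x(t)\ge c\,\bar y(t)^2$. ∎

The drift $f(t,x):=b(x,D(t,x))$ is continuous and nonincreasing in $x$. Thus $\dot x=f(s,x)$ has unique forward solutions, namely the characteristics. Let $\tau(t,x)\le\infty$ be the first time at which the characteristic from $(t,x)$ equals $\theta$.

For $j\in\{0,1\}$ put $F_j(y)=G(y)-j\lambda y$, and let $y^j$ solve $-\dot y^j=F_j(y^j)$, $y^j(T)=g$, on $(-\infty,T]$. The functions $y^j$ are monotone, and $F_1(y_*)<0<F_0(y_*)$. Therefore
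$$\{t\le T:\ y^1(t)\le y_*\le y^0(t)\}=(-\infty,t_*]$$
for some $t_*$. The difference $T-t_*$ does not depend on $T$, and it vanishes if $g=y_*$.

**Lemma 3.2 (sliding).**

1. *For $t\le t_*$ we have $D(t,\theta)=y_*$. For $t>t_*$ we have $D(t,\theta)=y^1(t)>y_*$ if $g>y_*$, and $D(t,\theta)=y^0(t)<y_*$ if $g<y_*$.*
2. *If $\tau=\tau(t,x)<\infty$, the characteristic equals $\theta$ exactly on $[\tau,\tau\vee t_*]$, and $\pi=p$ a.e. there.*
3. *For $\eta>0$ there is $c_\eta>0$, independent of $T$, such that for all $t\le t_*-\eta$ and $x\in[0,1]$*
$$|D(t,x)-y_*|\ge c_\eta|x-\theta|^{1/2},\qquad \operatorname{sign}(x-\theta)f(t,x)\le-c_\eta|x-\theta|^{1/2}.$$

*Proof.* Starting from $(t,\theta)$, keep $(x,y,\pi)=(\theta,y_*,p)$ on $[t,t_*]$ if $t\le t_*$. If $g>y_*$, use $y=y^1$ and $\pi=1$ after $t\vee t_*$. There $b(\theta,y^1)>0$, so $x>\theta$ and (3) holds. If $g<y_*$, use $y^0$ and $\pi=0$ instead. Parts 1 and 2 follow by uniqueness.

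For part 3, let $x>\theta$ and $\zeta=y_*-D(t,x)\ge0$. Choose $c_0,c_1>0$ with $-F_1\ge c_1$ on $[y_*-c_0,y_*]$. It suffices to treat $\zeta<\min\{c_0,c_1\eta\}$. Until $\tau\wedge t_*$ we have $y\le y_*$ by (4), and $\dot y=-F_1(y)\ge c_1$. Hence $\tau-t\le\zeta/c_1$. On $[t,\tau]$ we have $\dot x\ge-C(x-\theta)-C\zeta$, so Gronwall's inequality gives $x-\theta\le C\zeta^2$. Moreover, $f(t,x)\le b(\theta,y_*-\zeta)\le-c\zeta$. The case $x<\theta$ is symmetric, with $F_0$ in place of $F_1$. ∎

### 3.2 Optimization, Aggregation and Non-Existence

**Theorem 3.3 (equilibria).**

1. *A tie-breaking equilibrium exists, and the law of $(U,M)$ is the same in all of them. Between audits $\dot M_t=f(t,M_t)$, and audits reset $M$ to $0$. A shock is an audit with probability $0$, $p$ or $1$ according as $M_{t-}$ is below, at or above $\theta$.*
2. *A mean field equilibrium exists if and only if $\{t:M_t=\theta\}$ is a.s. a Lebesgue null set. In particular, there is $T_0$ such that none exists for $T\ge T_0$, whatever $m_0$. If $g=y_*$ and $m_0=\theta$, none exists for any $T>0$.*

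*Proof.* Fix an audit rule. Write $(u,t)$ for the history $u$ extended by a shock at $t$ that is not an audit. Since $G$ is Lipschitz, the contraction principle in an exponentially weighted supremum norm gives a unique bounded Borel solution of
$$-\partial_tY(t,u)=G(Y(t,u))+\lambda\big((1-\Pi(t,u))\,Y(t,(u,t))-Y(t,u)\big),\qquad Y(T,u)=g.\tag{7}$$
Put $Y_t=Y(t,U_t)$. By Dynkin's formula for $X_tY_t$, the reward (1) equals
$$m_0Y_0+\mathbb E^\alpha\!\int_0^T\!\Big[(1-X_t)\big(\psi^0+Q^{01}Y_t\big)(\alpha_t)+X_t\big(\psi^1-Q^{10}Y_t\big)(\alpha_t)-X_tG(Y_t)\Big]dt .$$
This is at most $m_0Y_0+\mathbb E\int_0^TH^0(Y_t)\,dt$, which does not depend on $\alpha$. Equality holds exactly if $\alpha_t$ is a maximizer in $H^{X_t}(Y_t)$ a.e., and such strategies exist by measurable selection.

Every optimal strategy therefore has intensities $q_i(Y_t)$. Given $U$, the state is a Markov chain with these intensities, as in [20, Lemma 3.7]. Its conditional mean solves $\dot M=b(M,Y)$ between audits and is reset at audits.

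Now take an equilibrium, fix $t$ and condition on $U_t$. Let $(x,y,\pi)$ be the characteristic from $(t,M_t)$, and let $T^a$ be the first audit after $t$. Put $\bar x_s=M_s-x(s)$ and $\bar y_s=(Y_s-y(s))\mathbb I_{\{s<T^a\}}$. By (3) and (7), the drift of $\bar y$ before $T^a$ is
$$G(y(s))-G(Y_s)+\lambda(\Pi_s-\pi(s))\,y(s).$$
Thus (5) holds before $T^a$, up to a martingale term in the second equation. As in (6), the bounded process $\Lambda\bar x\bar y$ has drift at least $c\bar y^2$. It vanishes at $t$ and at $T$, so $\bar y\equiv0$. Consequently $\bar x=0$ and $\Pi=\pi$ a.e. before $T^a$. Applying this at all rational $t$ and using Lemma 3.2 gives the description in part 1.

Conversely, that description defines $M$ and $\Pi$ as functions of the history. Then $D(t,M_t)$ solves (7), so we obtain an equilibrium.

The criterion in part 2 follows from $p\in(0,1)$. It fails whenever $\tau(0,m_0)<t_*$, because with positive probability no shock occurs. This is the case if $m_0=\theta$ and $g=y_*$. In general, Lemma 3.2(3) with $\eta=1$ bounds $\tau(0,m_0)$ uniformly in $m_0$ and in large $T$, while $t_*\to\infty$. ∎

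**Remark 3.4.** At the threshold, audits occur at rate $\lambda p=G(y_*)/y_*$, which does not depend on $\lambda$. Replacing $>$ by $\ge$ in the rule does not restore existence, since $p\ne1$. △

**Remark 3.5.** Let $g=y_*$ and $m_0=\theta$. For small $T$, the game with at most $n\ge1$ shocks has no mean field equilibrium either. Indeed, (7) remains valid with the $\lambda$-term dropped after the last shock, and $|Y-y_*|\le CT$. Before the first shock, $\bar x=M-\theta$ and $\bar y=Y-y_*$ satisfy the first equation in (5) and
$$\dot{\bar y}=\lambda y_*\big(\mathbb I_{\{\bar x>0\}}-p\big)+O(T).$$
For small $T$ this gives $\bar x\dot{\bar y}\ge0$ and $|\dot{\bar y}|\ge c$. Then $\frac{d}{dt}(e^{\int A}\bar x\bar y)\ge c\bar y^2$ and $\bar x(0)=\bar y(T)=0$ force $\bar y\equiv0$, a contradiction. △

## 4 Convergence and Fluctuations of $N$-Player Equilibria

In the $N$-player game, a shock is an audit if and only if more than $\theta N$ players are corrupt. Let $v^i(t,k)$ be the value of a player in state $i$ when $k\in\{0,\dots,N-1\}$ of the others are corrupt. Put
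$$D^N=v^1-v^0,\qquad k_*=\lfloor\theta N\rfloor,\qquad \nabla^\pm h(k)=h(k\pm1)-h(k).$$
The Nash system is
$$\begin{aligned}-\partial_tv^i(k)={}&H^i(D^N(k))+(N-1-k)\,q_0(D^N(k+i))\,\nabla^+v^i(k)\\&+k\,q_1(D^N(k-1+i))\,\nabla^-v^i(k)+\lambda\mathbb I_{\{k+i>k_*\}}\big(v^0(0)-v^i(k)\big),\end{aligned}\tag{8}$$
with $v^i(T,k)=ig$.

As in [14], solutions of (8) correspond to symmetric Markov perfect equilibria, and the equilibrium intensities are $q_i(D^N(t,k))$. The right-hand side is locally Lipschitz. Every local solution is a value function, so $|v^i|\le g+T\max|\psi|$. Hence (8) has a unique solution on $[0,T]$, bounded uniformly in $N$.

Let $K^N_t$ be the number of corrupt players in equilibrium, with $K_0^N$ independent of $Z$. We use the notation
$$\varepsilon=N^{-1/3},\qquad x_k=k/N,\qquad \xi_k=\varepsilon(k-\theta N)=(x_k-\theta)/\varepsilon^2 .$$

**Theorem 4.1 (convergence).** *For every $T>0$ the following hold.*

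1. *We have $\sup_{t,k}|D^N(t,k)-D(t,x_k)|\le CN^{-1/3}$. If $t_*>0$, the supremum is at least $cN^{-1/3}$ for large $N$. The same holds for the equilibrium intensities.*
2. *If $K_0^N/N\to m_0$ in probability, then $(Z,K^N/N)$ converges in law, in the Skorokhod topology, to $(Z,M)$ from Theorem 3.3.*

To describe the fluctuations, set
$$\kappa=\partial_yb(\theta,y_*),\quad \sigma^2=2\theta q_1(y_*),\quad \gamma_+^3=\frac{2\kappa\lambda y_*(1-p)}{\sigma^4},\quad\gamma_-^3=\frac{2\kappa\lambda y_*p}{\sigma^4}.$$
Let $a_1<0$ be the largest zero of the Airy function, and let $\mathcal R=\operatorname{Ai}'/\operatorname{Ai}$ on $(a_1,\infty)$. Then $\mathcal R'(z)=-\operatorname{Ai}(z)^{-2}\int_z^\infty\operatorname{Ai}^2<0$, $\mathcal R(a_1+)=\infty$ and $\mathcal R(0)<0$. So there is a unique $E\in(0,|a_1|\min\gamma_\pm^2)$ with
$$\gamma_+\mathcal R(-E/\gamma_+^2)+\gamma_-\mathcal R(-E/\gamma_-^2)=0 .$$
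Define $\varphi>0$, normalized by $\int\varphi^2=1$, and $w$ by
$$\varphi(\xi)=\varphi(0)\,\frac{\operatorname{Ai}(\gamma_\pm|\xi|-E/\gamma_\pm^2)}{\operatorname{Ai}(-E/\gamma_\pm^2)}\quad(\pm\xi\ge0),\qquad w=\frac{\sigma^2}{\kappa}\frac{\varphi'}{\varphi}.$$
By the choice of $E$, the function $\varphi$ is $C^2$ and solves $\varphi''=(V-E)\varphi$ with $V(\xi)=\gamma_+^3\xi^++\gamma_-^3\xi^-$. Hence $w$ is $C^1$, $w'<0$, and
$$\tfrac12\sigma^2w''+\kappa ww'=\lambda y_*\big(\mathbb I_{\{\xi>0\}}-p\big)\qquad(\xi\ne0).\tag{9}$$
Since $\mathcal R(z)\sim-\sqrt z$, the function $w$ and its derivatives grow at most polynomially on each half-line. Integrating $(\varphi'^2-(V-E)\varphi^2)'=-V'\varphi^2$ over $\mathbb R$ gives
$$\int_0^\infty\varphi^2=p.\tag{10}$$
The two-sided Ferrari–Spohn diffusion is
$$d\xi_r=\kappa w(\xi_r)\,dr+\sigma\,dW_r,\tag{11}$$
where $W$ is a Brownian motion. Its drift is locally Lipschitz and decreasing, so (11) is well posed. Its invariant density is $\varphi^2$.

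**Theorem 4.2 (fluctuations).** *Let $t_*>0$.*

1. *We have $D^N(t,k)=y_*+N^{-1/3}\big(w(\xi_k)+o(1)\big)$, uniformly for bounded $\xi_k$ and $t$ in compact subsets of $[0,t_*)$.*
2. *Let $K_0^N/N\to m_0$ in probability, and let $s\in(0,t_*)$ with $s\ne\tau(0,m_0)$. The probability of $\Omega_N=\{|K^N_s-\theta N|\le\sqrt N\}$ tends to $\mathbb P(M_s=\theta)$. If this limit is positive, as it is for $s>\tau(0,m_0)$, then conditionally on $\Omega_N$ the process*
$$N^{-1/3}\big(K^N_{s+rN^{-1/3}}-\theta N\big),\qquad r\ge0,$$
*converges in law on compact intervals to the stationary solution of (11).*

The proofs rest on two propositions, which are established in the appendices. The first shows in particular that a single player has little influence on the others' values, even though she may be pivotal.

**Proposition 4.3.** *Uniformly in $t$ and $k$,*
$$|D^N(t,k)-D(t,x_k)|\le C\varepsilon,\qquad|\nabla^+D^N|\le C\varepsilon^2,\qquad|\nabla^+v^i|=o(\varepsilon).$$

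**Proposition 4.4.** *Let $K$ be the equilibrium count in the absence of shocks, started at time $t$ from $k_N$, where $k_N/N\to x$.*

1. *$K/N$ converges uniformly, in probability, to the characteristic from $(t,x)$.*
2. *If $\tau(t,x)<s<t_*$, then $r\mapsto\varepsilon(K_{s+\varepsilon r}-\theta N)$ converges in law to the stationary solution of (11).*

*Proof of Theorem 4.1.* The upper bound is in Proposition 4.3. For the lower bound, take $t=0$ and sites with $\xi_k\to-\delta$ and $\xi_{k'}\to\delta$. By (4) and Lemma 3.2(3), the values of $D$ at these sites differ by at least $c\varepsilon\sqrt\delta$. Those of $D^N$ differ by at most $C\varepsilon\delta$. Choosing $\delta$ small gives the bound. Assumption 2.1(2) transfers both bounds to the intensities.

For part 2, condition on the shock times $T_1<T_2<\cdots$ and put $T_0=0$. Almost surely, no shock time $T_j$ equals $t_*$, $\tau(0,m_0)$, or $\tau(T_i,0)$ with $i<j$. We argue by induction on $j$.

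Condition on outcomes of the first $j$ shocks that have positive probability for $M$, and suppose that $K^N_{T_j}/N\to M_{T_j}$ in probability. By Proposition 4.4(1), $K^N/N\to M$ uniformly until the next shock. If $M_{T_{j+1}-}\ne\theta$, this shock has the same outcome as for $M$ with probability tending to one.

Otherwise, Lemma 3.2(2) gives $\tau(T_j,M_{T_j})<T_{j+1}<t_*$. By Proposition 4.4(2) and (10), the probability of an audit then tends to $p$. Conditioning on an event with positive limiting probability preserves convergence in probability, so the induction continues. Integrating over the shock times finishes the proof. ∎

*Proof of Theorem 4.2.* Part 1 is Lemma B.1.

For part 2, note first that $\tau(t,0)=s$ holds for at most one $t$. Indeed, two such characteristics solve the Lipschitz system (3) with $\pi=0$ before $s$ and reach $(\theta,y_*)$ at $s$. So they coincide where both are defined. But the earlier one is positive at the time when the later one starts from $0$.

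Thus, almost surely, $s$ is not a shock time, and either $M_s\ne\theta$ or $s$ is interior to a sliding interval. Condition on the shock times and on the outcomes before $s$, as above. In the first case the probability of $\Omega_N$ tends to $0$. In the second, Proposition 4.4(2) shows that it tends to $1$ and identifies the limit. ∎

## 5 Application: Corruption Detection with Threshold Audits

We consider a two-state relative of the corruption model in [20, Section 5], without peer pressure. Let $\mathbb A=[-\frac12,\frac12]$ and
$$Q^{01}(a)=Q^{10}(a)=1+a,\qquad\psi^i(a)=\tfrac34i-\tfrac12a^2,\qquad\theta=\tfrac58,\qquad 0\le g<\tfrac12 .$$
For $|y|\le\frac12$ we have $G(y)=\frac34-2y$ and $b(x,y)=1+y-2x$. Hence $y_*=\frac14$ and $p=1/\lambda$, and Assumption 2.1 holds for every $\lambda>1$. At the threshold, audits occur at rate one however frequent the inspections are.

If $g=0$, then $t_*=T-\frac12\log3$. Starting from $m_0=\theta$, there is no mean field equilibrium once $T>\frac12\log3$. If $g=\frac14$ and $m_0=\theta$, Remark 3.5 applies. The example satisfies the Lipschitz hypotheses of [20, Theorem 3.11], so the condition there that $J$ be constant in $m$ cannot be dropped.

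For $\lambda=2$ the limiting coin is fair. The fluctuation density is then proportional to $\operatorname{Ai}(\gamma|\xi|+a_1')^2$, where $\gamma^3=128/225$ and $a_1'\approx-1.019$ is the largest zero of $\operatorname{Ai}'$.

## A Estimates for the Nash System

The equation for $D^N$ is not closed, because its coefficients contain the gradients of $v^0$ and $v^1$. It also has a source of unknown sign at the site $k_*$, where the player is pivotal. We therefore assume a gradient bound, compare $D^N$ with $D$, and then improve the bound. Throughout, $N$ is large and constants do not depend on $N$.

### A.1 Comparison with the Limit

For a birth-death generator $L=Nr_+\nabla^++Nr_-\nabla^-$ with bounded $r_\pm$, write $\beta=r_+-r_-$ and $\nu=r_++r_-$. One step changes $\xi=\xi_k$ by $\varepsilon$, so for fixed $\gamma$
$$Le^{\gamma\xi}=\varepsilon^{-2}e^{\gamma\xi}\big(\gamma\beta+\tfrac12\gamma^2\nu\varepsilon+O(\varepsilon^2)\big).\tag{12}$$
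Let $L^0$ be the birth-death generator in (8) for $i=0$. Subtracting the two equations in (8) gives
$$\partial_tD^N+L^DD^N+S=0,\tag{13}$$
where $L^D$ has the coefficients
$$r_+=\tfrac{N-1-k}{N}\big(q_0(D^N(k))+\tilde q_0\nabla^+v^1(k)\big),\qquad r_-=\tfrac kN\big(q_1(D^N(k))-\tilde q_1\nabla^-v^0(k)\big).\tag{14}$$
Here $\tilde q_0=\nabla^+(q_0\circ D^N)/\nabla^+D^N$ and $\tilde q_1=\nabla^-(q_1\circ D^N)/\nabla^-D^N$ are bounded, with $0/0=0$. The source satisfies
$$S=F_0(D^N)\ \text{ for }k<k_*,\qquad S=F_1(D^N)\ \text{ for }k>k_*,\qquad |S|\le C\ \text{ for all }k.$$

Let $t_N\in[0,T)$ be the smallest time such that $|\nabla^+v^i|\le\varepsilon$ on $[t_N,T]$ for all $i$ and $k$. On this interval, both $L^0$ and $L^D$ satisfy
$$r_\pm\ge0,\qquad c\le\nu\le C,\qquad\beta=b(x_k,D^N(t,k))+O(\varepsilon).\tag{15}$$

We use the maximum principle in the following form. Suppose $D^N<\Phi$ at time $T$ but not on all of $[t_N,T]$. Then (13) gives, at the latest time of contact and at a contact site,
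$$\partial_t^+\Phi+L^D\Phi+S\ge0.\tag{16}$$
For lower barriers the inequality is reversed. Below, $\Gamma$ is a large constant on which $c$ and $C$ in the contact inequalities do not depend.

**Lemma A.1.** *On $[t_N,T]$ we have $|D^N(t,k_*)-D(t,\theta)|\le C\varepsilon$.*

*Proof.* We first show that
$$\min\{y_*,y^0\}-\Gamma\varepsilon-\varepsilon e^{\xi}<D^N<\max\{y_*,y^1\}+\Gamma\varepsilon+\varepsilon e^{-\xi}.\tag{17}$$
Let $\Phi$ be the right-hand side and $m=\max\{y_*,y^1\}$, so that $\partial_t^+m+F_1(m)\le0$. At a contact point $D^N\ge y_*+\Gamma\varepsilon$. By (2), $b(x_k,D^N)\ge c\Gamma\varepsilon-A(y_*)\varepsilon^2\xi$. Hence (12) and (15) give
$$L^D(\varepsilon e^{-\xi})\le e^{-\xi}\big(C-c\Gamma+A(y_*)\varepsilon\xi\big).\tag{18}$$
If $k\le k_*$, then $\xi\le0$ and the left-hand side of (16) is at most $C-c\Gamma$. If $k>k_*$, then $L^D\Phi\le C\varepsilon$ and $S\le F_1(m)-c\Gamma\varepsilon$, so it is at most $(C-c\Gamma)\varepsilon$. Both cases contradict (16) for large $\Gamma$. The lower bound is symmetric, with the cases $k\ge k_*$ and $k<k_*$.

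By Lemma 3.2(1), this settles $t\le t_*$. Now let $g>y_*$ and $t>t_*$. The upper bound again follows from (17), and so does the lower bound as long as $y^1(t)\le y_*+(2\Gamma+1)\varepsilon$. On the remaining interval, which ends at $T$, use the lower barrier
$$\Phi=y^1(t)-\Gamma\varepsilon-\varepsilon\min\{1,e^{\xi_{k_*}-\xi}\}\ \ge\ y_*+\Gamma\varepsilon .$$
At a contact point we would have $S-F_1(y^1)+L^D\Phi\le0$. This is impossible in each case:

- For $k<k_*$, we have $L^D\Phi=0$ and $S=F_0(\Phi)\ge F_1(\Phi)>F_1(y^1)$.
- For $k>k_*$, we have $L^D\Phi\ge-C\varepsilon$ by (18), and $S\ge F_1(y^1)+c\Gamma\varepsilon$.
- For $k=k_*$, we have $L^D\Phi=Nr_+\varepsilon(1-e^{-\varepsilon})\ge c/\varepsilon$, while $S$ is bounded.

If $g<y_*$, use in the same way the upper barrier $y^0+\Gamma\varepsilon+\varepsilon\min\{1,e^{\xi-\xi_{k_*}}\}$ on the interval where $y^0\le y_*-(2\Gamma+1)\varepsilon$. ∎

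**Lemma A.2.** *On $[t_N,T]$ we have $|D^N(t,k)-D(t,x_k)|\le C\varepsilon$ for all $k$.*

*Proof.* We claim that for all $k$ and all $x\in[0,1]$
$$D^N(t,k)<D(t,x)+\Gamma\varepsilon+\varepsilon e^{\zeta},\qquad\zeta=(x-x_k)/\varepsilon^2.\tag{19}$$
This holds at $T$. For large $\Gamma$ it also holds at $k=k_*$, by Lemma A.1, (4) and the bound $C\sqrt{\zeta^+}\le C'+e^\zeta$.

If (19) fails, let $t$ be the latest time of equality, attained at $(k,x)$ with $k\ne k_*$. Write $d=D^N(t,k)$ and $y=D(t,x)$. Maximality in $k$, together with (12) and (15), gives
$$L^DD^N\le\varepsilon^{-1}e^\zeta\big(C\varepsilon-b(x_k,d)\big).$$
Next keep $k$ fixed and move $(t,x)$ forward along its characteristic. Since (19) holds at later times,
$$\partial_tD^N+G(y)-\lambda\hat\pi y-\varepsilon^{-1}e^\zeta b(x,y)\le0,$$
where $\hat\pi\in\mathcal I(x)$ is a limit point of the averages of $\pi$ over $[t,s]$ as $s\downarrow t$.

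By (2), $b(x_k,d)-b(x,y)\ge c\Gamma\varepsilon+A(y)\varepsilon^2\zeta$. Combining these three inequalities with (13) and $\zeta e^\zeta\ge-1$ yields
$$(c\Gamma-C)e^\zeta-C\varepsilon+G(y)-\lambda\hat\pi y-S\le0.$$
If $\zeta\ge0$, this is false for large $\Gamma$, because the remaining terms are bounded. If $\zeta<0$, then $\hat\pi\le j:=\mathbb I_{\{k>k_*\}}$. Since $y\ge0$,
$$G(y)-\lambda\hat\pi y-S\ge F_j(y)-F_j(d)\ge c\Gamma\varepsilon,$$
which is again a contradiction. This proves (19).

The same argument with all signs reversed gives $D^N(t,k)>D(t,x)-\Gamma\varepsilon-\varepsilon e^{-\zeta}$; there one uses $\hat\pi\ge j$ for $\zeta>0$. Taking $x=x_k$ completes the proof. ∎

### A.2 The Gradient Bound

Call a sequence of birth-death chains *tracking* if $c\le\nu\le C$ and $|\beta(t,k)-f(t,x_k)|\le C\varepsilon$. By (15) and Lemma A.2, the chains generated by $L^0$ and $L^D$ are tracking on $[t_N,T]$. For such a chain $K$ we write $\xi(s)=\xi_{K_s}$.

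**Lemma A.3.** *Let $K$ be a tracking chain started at $(s_N,k_N)$.*

1. *If $(s_N,k_N/N)\to(t,x)$, then $K/N$ converges uniformly, in probability, to the characteristic from $(t,x)$.*
2. *For $s\le s'\le t_*-\eta$ we have $\mathbb E[\cosh\xi(s')\mid K_s]\le\cosh\xi(s)+C_\eta$.*
3. *If $(s_N,k_N/N)\to(t,x)$ and $\tau(t,x)<s_1<s_2<t_*$, then*
$$\lim_{R\to\infty}\limsup_{N\to\infty}\sup_{s\in[s_1,s_2]}\mathbb P(|\xi(s)|>R)=0.$$
4. *Let $K'$ be a copy started $\Delta_0$ sites higher, which moves independently of $K$ until they meet and with $K$ afterwards. Then $\Delta=K'-K$ satisfies*
$$\mathbb E\int_{s_N}^T\mathbb I_{\{0<\Delta_s\le R/\varepsilon\}}\,ds\le C_R\,\varepsilon^2\Delta_0,\qquad\mathbb P\big(\sup\Delta\ge1/\varepsilon\big)\le C\varepsilon\Delta_0.$$

*Proof.* (1) The process $K/N$ solves the integral form of $\dot x=f(s,x)$ up to an error $O(\varepsilon)$ and a martingale of variance $O(1/N)$. It is therefore tight, and its limit points solve this equation, whose forward solution is unique.

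(2) By Lemma 3.2(3), $\beta\operatorname{sign}\xi\le\varepsilon(C-c_\eta|\xi|^{1/2})$ before $t_*-\eta$. With (12) this gives $L\cosh\xi\le\varepsilon^{-1}(C_\eta-\cosh\xi)$, and the claim follows.

(3) The same drift bound and concavity give $L|\xi|^{1/2}\le-c/\varepsilon$ for $|\xi|\ge R_0$ and $s\le s_2$, if $R_0$ is large. So the expected time to reach $\{|\xi|\le R_0\}$, capped at $s_2$, is at most $C\varepsilon|\xi|^{1/2}=C|K/N-\theta|^{1/2}$. At a fixed time in $(\tau,s_1)$, this bound tends to zero in probability by part 1. Hence the set is reached before $s_1$ with probability tending to one. Now apply part 2 and the strong Markov property.

(4) Since $f$ is nonincreasing in $x$, we have $\beta(K')-\beta(K)\le C\varepsilon$. Apply (12) to the gap. For a large fixed $\gamma$, the drift of $e^{-\gamma\varepsilon\Delta}$ is at least $\varepsilon^{-1}e^{-\gamma\varepsilon\Delta}$ while $\Delta>0$. Thus
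$$1-e^{-\gamma\varepsilon\Delta_s}+\varepsilon^{-1}\int_{s_N}^se^{-\gamma\varepsilon\Delta_r}\mathbb I_{\{\Delta_r>0\}}\,dr$$
is a nonnegative supermartingale with initial value at most $\gamma\varepsilon\Delta_0$. Both bounds follow. ∎

*Proof of Proposition 4.3.* Let $\ell=\lceil1/\varepsilon\rceil$, and let $\operatorname{osc}h$ be the maximum of $|h(t,k+\ell)-h(t,k)|$ over $t\in[t_N,T]$ and $k$. Let $(h,L)$ be $(D^N,L^D)$ or $(v^0,L^0)$. In both cases $(\partial_t+L)h$ is bounded and $h(T,\cdot)$ is constant.

Run the coupling of Lemma A.3(4) from neighboring sites until $\Delta\in\{0,\ell\}$ or until $T$. Dynkin's formula gives
$$|\nabla^+h|\le C\varepsilon^2+C\varepsilon\operatorname{osc}h\qquad\text{on }[t_N,T].\tag{20}$$
By Lemma A.2 and (4), $\operatorname{osc}D^N\le C\varepsilon$. Hence $|\nabla^+D^N|\le C\varepsilon^2$.

We next show that $\operatorname{osc}v^0\to0$. Let the maximum be attained at $(s_N,k_N)$, and pass to a subsequence along which $(s_N,k_N/N)\to(t,x)$. Run the coupling for $L^0$ from $k_N$ and $k_N+\ell$. By (8), the difference of the sources at $K'$ and $K$ is
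$$H^0(D^N(K'))-H^0(D^N(K))+\lambda\mathbb I_{\{K\le k_*<K'\}}\big(v^0(0)-v^0(K')\big)-\lambda\mathbb I_{\{K>k_*\}}\big(v^0(K')-v^0(K)\big).$$
The last term acts as a discount. The Feynman–Kac formula therefore gives
$$\operatorname{osc}v^0\le C\,\mathbb E\int_{s_N}^T\Big(|D^N(s,K'_s)-D^N(s,K_s)|+\mathbb I_{\{K_s\le k_*<K'_s\}}\Big)ds.$$

Both chains converge to the same characteristic $x(\cdot)$. So the first term vanishes in the limit, and so does the second at times with $x(s)\ne\theta$. By Lemma 3.2(2), it remains to treat compact subintervals of $(\tau(t,x),t_*)$. There, $K_s\le k_*<K'_s$ implies that $0<\Delta_s\le2R/\varepsilon$ or that one of the chains has $|\xi|>R$. By Lemma A.3(4), the expected time spent in the first event is at most $C_R\varepsilon$. By Lemma A.3(3), the second contributes arbitrarily little for large $R$. Hence $\operatorname{osc}v^0\to0$.

Now (20) and $v^1=v^0+D^N$ give $|\nabla^+v^i|=o(\varepsilon)$ on $[t_N,T]$. If $t_N$ were positive, one of these gradients would have modulus $\varepsilon$ at $t_N$. So $t_N=0$ for large $N$, and all estimates hold on $[0,T]$. ∎

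## B The Limit at the Threshold

Without shocks, the equilibrium count jumps up at rate $(N-k)q_0(D^N(t,k))$ and down at rate $kq_1(D^N(t,k-1))$. By Proposition 4.3 it is tracking, so Lemma A.3(1) proves Proposition 4.4(1).

Put $w^N=(D^N-y_*)/\varepsilon$. For $t\le t_*$, Proposition 4.3 and (4) give $|w^N|\le C(1+|\xi|)$. By (14) and the gradient bounds, both $L^D$ and the generator of the count satisfy, for $t\le t_*$,
$$|\beta|\le C\varepsilon(1+|\xi|),\qquad\beta/\varepsilon=\kappa w^N+o(1),\qquad\nu=\sigma^2+o(1).\tag{21}$$
The errors are uniform for bounded $\xi$.

**Lemma B.1.** *The difference $z(t,k)=w^N(t,k)-w(\xi_k)$ tends to zero, uniformly for bounded $\xi_k$ and $t$ in compact subsets of $[0,t_*)$.*

*Proof.* Let $\rho=\varepsilon(\partial_t+L^D)z+\kappa w'(\xi)z$. By (13),
$$\rho=-S-\varepsilon L^Dw+\kappa w'(w^N-w).$$
For $\varepsilon<|\xi|\le R$, Taylor's formula and (21) give
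$$\varepsilon L^Dw=\kappa w^Nw'+\tfrac12\sigma^2w''+o(1),\qquad S=\lambda y_*\big(p-\mathbb I_{\{\xi>0\}}\big)+o(1).$$
By (9), $\rho\to0$ uniformly on this set. Moreover, for $t\le t_*$ and all $k$, $|\rho|$ is bounded by a fixed polynomial in $|\xi|$.

Fix $\Theta>0$ and run the $L^D$-chain from $(t,k)$ until $t'=t+\varepsilon\Theta$. Put $I=\varepsilon^{-1}\int_t^{t'}\kappa w'(\xi(s))\,ds$. Since $w'<0$, the Feynman–Kac formula gives
$$|z(t,k)|\le\mathbb E\big[e^I|z(t',K_{t'})|\big]+\varepsilon^{-1}\mathbb E\int_t^{t'}|\rho(s,K_s)|\,ds.\tag{22}$$
By Lemma A.3(2), $\mathbb E\cosh\xi(s)\le C$ on $[t,t']$ for large $N$, with $C$ independent of $\Theta$.

There are at most three sites $j$ with $|\xi_j|\le\varepsilon$. For each of them, Dynkin's formula for $|K-j|$ gives
$$cN\,\mathbb E\int_t^{t'}\mathbb I_{\{K_s=j\}}\,ds\le\mathbb E|K_{t'}-j|+N\,\mathbb E\int_t^{t'}|\beta|\,ds\le C(1+\Theta)/\varepsilon.$$
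These sites thus contribute $O(\varepsilon)$ to the last term of (22). The region $|\xi|>R$ is controlled by the exponential moment. Hence that term tends to zero for fixed $\Theta$.

By the Cauchy–Schwarz inequality, the first term of (22) is at most $C(\mathbb Ee^{2I})^{1/2}$. The chain spends more than half of $[t,t']$ in $\{|\xi|>R\}$ with probability at most $C/\cosh R$. Otherwise $2I\le-c_R\Theta$, where $c_R=\kappa\min_{[-R,R]}|w'|>0$. Thus
$$\limsup_{N\to\infty}\ \sup|z|\le C\big(1/\cosh R+e^{-c_R\Theta}\big)^{1/2}.$$
Let $\Theta\to\infty$ and then $R\to\infty$. ∎

*Proof of Proposition 4.4(2).* The process $\xi^N_r=\xi(s+\varepsilon r)$ has jumps of size $\varepsilon$, drift $\beta/\varepsilon$ and variance rate $\nu$. By (21) and Lemma B.1, the drift and the variance rate converge locally uniformly to $\kappa w$ and $\sigma^2$. Since (11) is well posed, the diffusion approximation theorem [11, Theorem 7.4.1] applies: whenever the laws of $\xi^N_{r_0}$ converge along a subsequence, the processes on $[r_0,\infty)$ converge to the solution of (11) with that initial law. It remains to identify the law at $r=0$.

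Let $(P_\Theta)$ be the semigroup of (11). By Lemma A.3(3), the laws of $\xi_0^N$ are tight, and the limit points of the laws of $\xi^N_{-\Theta}$, taken over all $\Theta>0$, form a tight family. Every limit point at $r=0$ can therefore be written, for each $\Theta$, as $\mu_\Theta P_\Theta$ with $(\mu_\Theta)$ tight.

A positive recurrent one-dimensional diffusion converges in law to its invariant distribution from every starting point [17, Chapter 23]. Since solutions of (11) are monotone in their starting point, this convergence is uniform on compact sets. Hence $\mu_\Theta P_\Theta\to\varphi^2(\xi)\,d\xi$ as $\Theta\to\infty$, and the limit at $r=0$ is the invariant law. ∎
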